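\documentclass[12pt,fleqn,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rl}{\underline{r}}
\newcommand{\rb}{\overline{r}}
\newcommand{\sm}{\overline{s}}
\newcommand{\gb}{\overline{g}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\vb}{\overline{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rationing a self-respecting gig worker: Exact conditions for threshold policies and for a hump in profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hidden-effort gig economy model of Bihary, Cs\'oka, Ker\'enyi and Szimayer, in which a worker turns down any offer worth less than an exponential average of his past net payoffs. That paper proposes a threshold hiring policy for quadratic effort cost, and finds numerically that long-run profit is hump-shaped in the worker's sensitivity $\kappa$. We allow general effort costs and assume that employment is profitable at the lowest wage demand. We give a necessary and sufficient condition for a threshold policy to be optimal among all history-dependent policies. The condition always holds for a risk-neutral worker. It holds at every level of risk aversion if the surplus has nonincreasing elasticity in the output share, as it does for all power costs. Yet at every positive level of risk aversion it fails for some convex cost. For quadratic cost, risk neutrality, a zero floor on demands and a share cap of at most one, we prove that long-run profit attains its global maximum at a positive $\kappa$ if and only if an explicit noise index is below $(\sqrt5-1)/2$. In that setting, as $\kappa\to\infty$, profit vanishes at the rate $(\log\kappa)^{3/2}/\kappa$ and the employer's part of output tends to one third.

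\medskip\noindent
\textbf{Keywords:} Gig economy, Dynamic contracts, Reference value, Job rationing, Free boundary, Sticky reflection

\noindent\textbf{JEL Classification:} C61, D86, D91, J41, J64
\end{abstract}

\section{Introduction}

A courier or freelancer who has earned well in recent weeks is likely to ask for more this week. An employer who can revise her terms at any moment therefore has two things to weigh in every offer: the profit it brings now, and its effect on what the worker will demand later. She may even leave a profitable job undone so that his demand comes down.

\citet{BCKS}, henceforth BCKS, formalize this situation in a continuous-time principal-agent model with linear contracts, in the tradition of \citet{HM}. The worker (the agent, he) accepts an offer from the employer (the principal, she) only if it matches his \textit{reference value}, an exponentially weighted average of his realized net payoffs. For quadratic effort cost, their central result describes the optimal policy by a \textit{threshold}: the agent works when his reference value is below it and is left idle otherwise. They also compute long-run profit for one set of parameters and obtain a hump-shaped function of the agent's \textit{sensitivity}, the speed at which his reference value adapts.

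Both findings leave a question open. The threshold form was an explicit assumption in the discrete-time precursor of the model \citep{BK}. BCKS infer it from the fact that the reference value falls during unemployment, and then derive a free boundary problem. They do not show that this problem has a solution, or verify that the resulting policy beats all others. As for the hump, a numerical example does not tell us for which parameters it occurs. To our knowledge, neither question has been settled since. We address both in the second-best case, where effort is hidden. (In the first-best case the cost function enters only through one constant.)

Our main contribution is to determine when a threshold policy is optimal. We allow general effort costs, including nonconvex costs and finite effort sets, and assume that employment is profitable at the lowest reference value. We construct a threshold policy that is always optimal when the agent starts at or below the threshold, and we show that a single inequality decides whether any threshold policy is optimal from every starting point (Proposition~\ref{prop:general}). The inequality holds if the agent is risk-neutral. It also holds, whatever his risk aversion, if the surplus has nonincreasing elasticity in his output share (Proposition~\ref{prop:threshold}). This covers all power costs, and so contains a full proof of the second-best solution of BCKS. Some such hypothesis is needed. At every positive level of risk aversion there is a convex cost for which the principal rations an agent with a moderate demand but gains from hiring one who demands more (Proposition~\ref{prop:failure}). The decline of the reference value in unemployment thus does not by itself imply the threshold form.

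We then return to the benchmark of BCKS, with quadratic cost, risk neutrality and a zero floor, and let the share cap be at most one. There we find the exact parameter region in which long-run profit has an interior global maximum in the sensitivity (Proposition~\ref{prop:hump}). The region is bounded by the value $(\sqrt5-1)/2$ of a noise index. Outside it, every positive sensitivity gives the principal less than she obtains in the limit of rigid demands. We also find the asymptotics of profit, employment and the division of output at high sensitivity.

Several of our tools are familiar. Shooting on the initial data of a Hamilton--Jacobi--Bellman equation was used in contract theory by \citet{San}, whose model is re-examined by \citet{PT}. Second-order fit at a free boundary is the super contact condition of \citet{Dum}. Sticky reflection \citep{HL} arises in the contracts of \citet{Zhu} and \citet{PW}, where the state is the agent's continuation value, and BCKS identified it in the present model. We construct the sticky process by the classical time change, as in \citet{EP}. The new steps are the global inequality behind Proposition~\ref{prop:threshold}, the counterexample, and the estimates of long-run profit.

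\section{Model setup}

We use the model in the appendix of BCKS, with a general cost of effort. Output evolves as $dX_t=\chi_t(a_t\,dt+\sigma\,dB_t)$, where $B$ is a Brownian motion, $\sigma>0$, and $\chi_t\in\{0,1\}$ records whether a contract is in force. A contract pays $s_t\,dX_t+f_t\,dt$, with \textit{share} $s_t\in[0,\sm]$, $0<\sm<\infty$, and \textit{fixed pay} $f_t\in\mathbb R$.

Effort lies in a closed set $A\subset[0,\infty)$ containing $0$. Its cost $c:A\to[0,\infty)$ is continuous and vanishes exactly at $0$. If $A$ is unbounded, we require $c(a)/a\to\infty$ as $a\to\infty$. An agent with risk aversion $\gamma\ge0$ values an offer at
\[
u_t=s_ta_t+f_t-c(a_t)-\tfrac12\gamma\sigma^2s_t^2 .
\]
He chooses an effort $a(s)$ that maximizes $sa-c(a)$, breaking ties in favor of the largest surplus $a-c(a)$. We write
\[
g(s)=a(s)-c(a(s)),\qquad \gb=\max_{0\le s\le\sm}g(s),\qquad
h^*=\max_{0\le s\le\sm}\left(g(s)-\tfrac12\gamma\sigma^2s^2\right).
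\]
By the maximum theorem, the \textit{surplus} $g$ is bounded and upper semicontinuous. Also $g(0)=0$.

The agent accepts an offer when $u_t\ge R_t$. His reference value follows $dR_t=\kappa(dU_t-R_t\,dt)$, where $dU_t$ is pay net of effort cost and $\kappa>0$ is his sensitivity, and it is reflected at a \textit{floor} $\rl\ge0$. The principal can always make an unacceptable offer. We may therefore take as her controls $\chi_t$, $s_t$ and the \textit{slack} $z_t=u_t-R_t\ge0$ of an accepted offer. The reference value and her expected flow profit are then
\begin{align}
dR_t&=\kappa\chi_t\left[\left(z_t+\tfrac12\gamma\sigma^2s_t^2\right)dt+\sigma s_t\,dB_t\right]-\kappa(1-\chi_t)R_t\,dt+dL_t,\label{eq:state}\\
p_t&=\chi_t\left(g(s_t)-\tfrac12\gamma\sigma^2s_t^2-R_t-z_t\right).\nonumber
\end{align}
Here $R\ge\rl$, and $L$ is continuous, nondecreasing and grows only when $R=\rl$.

A \textit{policy} from $r$ consists of a filtered probability space with a Brownian motion $B$, progressively measurable controls with $z$ locally integrable, and an adapted solution $(R,L)$ of \eqref{eq:state} with $R_0=r$. Policies may depend on the whole history and may randomize.\footnote{The weak formulation is the natural one here, since the equation of sticky Brownian motion has no strong solution \citep{Bass,EP}.} With discount rate $\rho>0$, the payoff of a policy is
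\[
J=\E\left[\rho\int_0^\infty e^{-\rho t}p_t\,dt\right],
\]
and the value $V(r)$ is the supremum of $J$ over policies from $r$. If $h^*\le\rl$, then $p_t\le0$ and it is optimal never to hire. \textit{We assume throughout that $h^*>\rl$.}

We say that the problem has the \textit{threshold property} if there is $b\in[\rl,\infty]$ such that, from every initial value, some optimal policy has $\chi_t=1$ when $R_t<b$ and $\chi_t=0$ when $R_t>b$.

\section{Solution of the principal's problem}

Put $\beta=\rho/\kappa$ and $k=\gamma/\kappa$. The effort technology affects the value only through the function
\begin{equation}\label{eq:H}
H(y)=\frac{2\rho}{\kappa^2\sigma^2}\,\min_{0<s\le\sm}\frac{y-g(s)}{s^2},\qquad y>0 .
\end{equation}
Let $S(y)$ be the largest minimizer. For a function $\phi$ of the reference value, define
\[
D[\phi](r)=\beta\phi(r)+r\phi'(r),\qquad
G[\phi](r)=k\beta+H(r+\phi(r))-\phi''(r)-k\phi'(r).
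\]
If $\phi$ is the principal's continuation value, then $D[\phi]\ge0$ says that she cannot improve on it by leaving the agent idle. Likewise, $G[\phi]\ge0$ says that she cannot improve on it by hiring him at zero slack.

\subsection{General effort costs}

For $v>0$, let $\Phi_v$ be the maximal solution, with $r+\Phi_v>0$, of
\begin{equation}\label{eq:ivp}
\Phi_v''+k\Phi_v'=k\beta+H(r+\Phi_v),\qquad \Phi_v(\rl)=v,\qquad\Phi_v'(\rl)=0 .
\end{equation}
The threshold is found by lowering $v$ until $D[\Phi_v]$ first touches zero. All proofs are in the Appendix.

\begin{proposition}\label{prop:general}
There is exactly one $v^*>0$ such that $\Phi=\Phi_{v^*}$ exists on $[\rl,\infty)$ and $\min D[\Phi]=0$. The function $D[\Phi]$ has a largest zero $\rb>\rl$. Put
\[
\Psi(r)=\Phi(\rb)\,(r/\rb)^{-\beta},\qquad
\widehat V=\Phi\ \text{ on }[\rl,\rb],\qquad \widehat V=\Psi\ \text{ on }[\rb,\infty).
\]
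\begin{enumerate}
\item[(i)] The function $\widehat V$ is twice continuously differentiable. From every $r\ge\rl$ there is a policy with
\begin{equation}\label{eq:policy}
\chi_t=\one_{R_t<\rb},\qquad z_t=0,\qquad s_t=s^*(R_t),\quad\text{where } s^*(r)=S(r+\Phi(r)),
\end{equation}
and its payoff is $\widehat V(r)$.
\item[(ii)] This policy is optimal from every $r\in[\rl,\rb]$. Every optimal policy from such an $r$ withholds employment for a positive expected time and, up to a $dt\otimes d\mathbb P$-null set, does so only at zeros of $D[\Phi]$.
\item[(iii)] The following are equivalent: the problem has the threshold property; $V=\widehat V$ on $[\rl,\infty)$; and
\begin{equation}\label{eq:criterion}
G[\Psi](r)\ge0\quad\text{for all }r\ge\rb .
\end{equation}
\end{enumerate}
\end{proposition}

The fixed pay in \eqref{eq:policy} is the one that makes $u_t=R_t$. For $c(a)=\alpha a^2/2$ on $[0,\infty)$ we have $S(y)=\min(2\alpha y,\sm)$. Equation \eqref{eq:ivp} together with $D[\Phi](\rb)=D[\Phi]'(\rb)=0$ is then the free boundary problem in Propositions 2 and 5 of BCKS. The boundary conditions are local, whereas \eqref{eq:criterion} is a restriction on the whole half-line above the threshold.

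\subsection{Optimality of the threshold policy}

We say that the surplus has \textit{nonincreasing elasticity} if $t\mapsto\log\max(g(e^t),0)$ is concave on $(-\infty,\log\sm]$, with $\log0=-\infty$. For positive and differentiable $g$, this means that $sg'(s)/g(s)$ is nonincreasing.

\begin{proposition}\label{prop:threshold}
Suppose that $\gamma=0$, or that the surplus has nonincreasing elasticity. Then the problem has the threshold property, $V=\widehat V$, and $\rb$ is the only zero of $D[\Phi]$. Up to a $dt\otimes d\mathbb P$-null set, every optimal policy has $\chi_t=\one_{R_t<\rb}$ and, during employment, has zero slack and a share that attains the minimum in \eqref{eq:H} at $y=R_t+V(R_t)$.
\end{proposition}

\begin{remark}
The elasticity condition holds for every power cost $c(a)=\alpha a^j/j$ on $[0,\infty)$, with real $j>1$ and any $\sm$, because $g(s)=(s/\alpha)^{1/(j-1)}(1-s/j)$. It holds for binary effort, where $g$ is a single step. If $\sm\le1$, it also holds whenever $a(s)$ is positive and continuously differentiable for $s>0$ and has nonincreasing elasticity. Indeed, the envelope theorem gives $g(s)=(1-s)a(s)+\int_0^sa(u)\,du$, so for $0<s<1$
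\[
\frac{sg'(s)}{g(s)}=\frac{sa'(s)}{a(s)}\left(1+\frac{s}{1-s}\int_0^1\frac{a(us)}{a(s)}\,du\right)^{-1},
\]
and $a(us)/a(s)$ is nondecreasing in $s$.
\end{remark}

\subsection{Failure of the threshold policy}

Risk neutrality is the only case in which the threshold property holds regardless of the cost function.

\begin{proposition}\label{prop:failure}
Fix any $\gamma,\kappa,\rho,\sigma,\sm>0$ and $\rl\ge0$. There is an increasing, convex, piecewise linear cost on a compact interval, with $h^*>\rl$, for which the threshold property fails. For this cost, every optimal policy from $r\le\rb$ withholds employment at $\rb$. From some $r_0>\rb$, however, hiring at once is strictly better than waiting for the reference value to fall to $\rb$.
\end{proposition}

The example has an easy task, which a tiny share induces, and a more productive task, which needs a substantial share. The second task carries a risk premium. The premium enters the agent's realized pay and pushes up his future demands. Near $\rb$ this is expensive for the principal, because her continuation value is steep there. At a higher reference value her continuation value is flatter, and the same contract can become worthwhile although the agent must be paid more.

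\section{Stationary distribution and long-run averages}

BCKS derive the stationary distribution of the reference value for quadratic cost. Their formula carries over to general costs, and it ties long-run profit to the value function.

\begin{proposition}\label{prop:stationary}
Under the policy \eqref{eq:policy}, as constructed in the Appendix, time averages of bounded Borel functions of $R$ converge almost surely to their integrals against the probability measure
\[
\pi(dr)\ \propto\ \frac{e^{kr}}{s^*(r)^2}\,\one_{\rl<r<\rb}\,dr+\frac{\kappa\sigma^2e^{k\rb}}{2\rb}\,\mathrm{Dirac}_{\rb}(dr).
\]
The long-run average of $p_t$ is $\hat p=\int V\,d\pi$. In particular, $V(\rb)\le\hat p\le V(\rl)$.
\end{proposition}

Following BCKS, we call $\nu=\pi(\{\rb\})$ the \textit{unemployment rate}. The \textit{exploitation rate} is $\lambda=\hat p/\hat a$, where $\hat a=\int_{r<\rb}a(s^*(r))\,\pi(dr)$ is average output.

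\section{Sensitivity and long-run profit}

We now vary $\kappa$ and hold all other parameters fixed. For each $\kappa$ the principal follows her optimal policy \eqref{eq:policy}.

\begin{proposition}\label{prop:hump}
Let $c(a)=\alpha a^2/2$ on $[0,\infty)$ with $\alpha>0$, and let $\gamma=0$, $\rl=0$ and $\sm\le1$, so that $\gb=\sm(2-\sm)/(2\alpha)$. Define the noise index and its critical value by
\[
\theta=\frac{\alpha\sigma\sqrt{2\rho}}{2-\sm},\qquad \theta_*=\frac{\sqrt5-1}{2}.
\]
\begin{enumerate}
\item[(i)] As $\kappa\to0$,
\[
\hat p(\kappa)=\frac{\gb}{2}\left(1+(1-\theta-\theta^2)\frac\kappa\rho+O(\kappa^2)\right).
\]
\item[(ii)] As $\kappa\to\infty$,
\[
\hat p(\kappa)\sim\frac{\sm}{4\alpha^3\sigma^2\kappa}\left(\frac23\log\kappa\right)^{3/2},\qquad
1-\nu\sim\frac{3}{2\log\kappa},\qquad \lambda\to\frac13 .
\]
\item[(iii)] The function $\hat p$ attains its supremum on $(0,\infty)$ if and only if $\theta<\theta_*$. If $\theta\ge\theta_*$, then $\hat p(\kappa)<\hat p(0+)=\gb/2$ for every $\kappa>0$.
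\end{enumerate}
\end{proposition}

The three terms of $1-\theta-\theta^2$ have separate sources. When demands are almost rigid, the reference value is nearly uniform on $[0,\gb]$. A little sensitivity makes rationing effective and lowers the threshold, which gives the term $1$. Noise gives employment an option value and raises the threshold, which gives $-\theta$. Noise also produces unemployment at the threshold, which gives $-\theta^2$. Part (iii) says that this local balance decides the global question, including the critical case.

The numerical example of BCKS has $\theta\approx0.025$, well inside the region with a hump. In that example the agent's average utility begins to recover as $\kappa$ grows. Part (ii) shows that the recovery cannot last: average utility lies between $0$ and $\hat a=\hat p/\lambda$, which tends to zero.

\section{Conclusion}

When employment can be profitable, rationing above a single threshold is optimal for a risk-neutral worker under any of the effort costs considered here. For a risk-averse worker it is optimal if the surplus has nonincreasing elasticity, and it can fail otherwise. In the quadratic benchmark with a share cap of at most one, some positive sensitivity raises long-run profit above its rigid-demand limit exactly when the noise index is below $(\sqrt5-1)/2$.

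Three questions remain. We have not described the optimal policy above $\rb$ when \eqref{eq:criterion} fails. Proposition~\ref{prop:hump} decides whether an interior global maximum exists, but does not show that profit has only one local maximum. Nor does it cover share caps above one.

\appendix
\section*{Appendix}

We first record the properties of $H$. The ratio in \eqref{eq:H} is lower semicontinuous in $s$ and tends to $+\infty$ as $s\to0$, so the minimizers form a nonempty compact subset of $(0,\sm]$. As a minimum of affine functions with slopes at least $2\rho/(\kappa\sigma\sm)^2$, the function $H$ is concave, strictly increasing, unbounded above, and Lipschitz on $[\varepsilon,\infty)$ for each $\varepsilon>0$. We write $H'$ for its right derivative. If $s$ is a minimizer at $y$, then $2\rho/(\kappa\sigma s)^2$ is a supergradient of $H$ at $y$. Hence every selection of minimizers is nondecreasing in $y$. Finally, $H(y)$ has the sign of $y-\gb$, and $k\beta+H(y)$ has the sign of $y-h^*$.

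\begin{lemma}[Comparison]\label{lem:comp}
Let $\phi_1,\phi_2$ be $C^2$ on $[r_0,r_1]$, with $r+\phi_i>0$ and $\psi:=G[\phi_1]-G[\phi_2]\ge0$. If $\phi_2\ge\phi_1$ and $\phi_2'\ge\phi_1'$ at $r_0$, then
\[
\phi_2'(r)-\phi_1'(r)\ge\int_{r_0}^re^{-k(r-u)}\psi(u)\,du\ge0\qquad\text{on }[r_0,r_1].
\]
\end{lemma}

\begin{proof}
The difference $\Delta=\phi_2-\phi_1$ solves $(e^{kr}\Delta')'=e^{kr}(m\Delta+\psi)$, where $m\ge0$ is a bounded difference quotient of $H$. Picard iteration for this linear equation preserves nonnegativity, so $\Delta\ge0$. Integrating once gives the claim.
\end{proof}

\begin{lemma}[Verification]\label{lem:ver}
Let $\phi>0$ be nonincreasing and $C^1$ on $[\rl,\infty)$, and $C^2$ except possibly at one point. Suppose that $\phi'(\rl)=0$ and that $r\phi'$ and $\phi''$ are bounded. Then every policy from $r$ with $J>-\infty$ satisfies $\phi(r)-J=\E\int_0^\infty e^{-\rho t}\Lambda_t\,dt$, where, with functions evaluated at $R_t$,
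\begin{align*}
\Lambda={}&(1-\chi)\,\kappa D[\phi]+\chi z\,(\rho-\kappa\phi')+\tfrac12\chi\kappa^2\sigma^2s^2\,G[\phi]\\
&+\chi\left[\rho\,(R+\phi-g(s))-\tfrac12\kappa^2\sigma^2s^2H(R+\phi)\right].
\end{align*}
The last bracket is nonnegative. It vanishes exactly when $s>0$ is a minimizer in \eqref{eq:H} at $y=R+\phi$.
\end{lemma}

\begin{proof}
It\^o's formula applies to $\phi$, with either one-sided value of $\phi''$ at the exceptional point. Since $\phi'(R)\,dL=0$, it gives
\[
d\left(e^{-\rho t}\phi(R_t)\right)=-e^{-\rho t}(\rho p_t+\Lambda_t)\,dt+e^{-\rho t}\phi'(R_t)\chi_t\kappa\sigma s_t\,dB_t .
\]
The last integrand is bounded. As $J>-\infty$, both $\chi z$ and $\chi R$ are integrable against $e^{-\rho t}dt\otimes d\mathbb P$, and hence so are $p$ and $\Lambda$. Take expectations and let $t\to\infty$. The statement on the bracket follows from \eqref{eq:H} and $g(0)=0$.
\end{proof}

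\begin{proof}[Proof of Proposition~\ref{prop:general}]
\textit{Step 1: the critical initial value.} Let $\mathcal V$ be the set of $v>0$ for which $\Phi_v$ exists on $[\rl,\infty)$ and $D[\Phi_v]\ge0$. A solution can cease to exist only if $r+\Phi_v$ approaches zero. If $D[\Phi_v]\ge0$ on its interval of existence, then $r^\beta\Phi_v$ is nondecreasing, so $\Phi_v$ is positive and global.

Comparison with the constant $h^*$ shows that $\Phi_{h^*}'\ge0$, so $h^*\in\mathcal V$. Next fix $\rl<r_1<r_2<h^*$, and let $v\in\mathcal V$ with $v\le r_2-r_1$. On $[\rl,r_1]$ the constant $v$ satisfies $G[v]\le k\beta+H(r_2)<0$. Lemma~\ref{lem:comp} gives $\Phi_v(r_1)\le v$ and $\Phi_v'(r_1)\le-C$, with $C>0$ independent of $v$. Thus $\beta v\ge r_1C$. It follows that $v^*:=\inf\mathcal V>0$. By continuous dependence, $\Phi=\Phi_{v^*}$ has $D[\Phi]\ge0$ wherever it exists, so $v^*\in\mathcal V$. For $v>v^*$, Lemma~\ref{lem:comp} gives $D[\Phi_v]\ge\beta(v-v^*)>0$. Hence $\mathcal V=[v^*,\infty)$, and no $v\ne v^*$ has the property in the statement.

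We shall use the following \textit{stability property}. For $v\in\mathcal V$ and $r>0$ we have $(e^{kr}\Phi_v')'\ge e^{kr}(k\beta+H(r))$, which tends to infinity. So $\Phi_v'(r_3)>0$ at some $r_3>h^*$. Any solution that is positive with positive slope at a point above $h^*$ keeps increasing, and has $D>0$ from that point on. By continuous dependence on $[\rl,r_3]$, a sufficiently small change of $v$ or of the coefficients therefore leaves the solution global, and leaves $D$ positive outside any given neighborhood of its original zeros. In particular, $D[\Phi]$ has a zero, since otherwise $v^*$ could be lowered.

\textit{Step 2: the shape of $\Phi$.} We claim that
\begin{equation}\label{eq:slope}
1+\Phi'>0\quad\text{on }[\rl,\infty).
\end{equation}
At a first zero $r_0$ of $1+\Phi'$ we would have $\Phi''(r_0)\le0$. The line $\phi(r)=\Phi(r_0)+r_0-r$ then has $G[\phi]\equiv\Phi''(r_0)\le0$. Lemma~\ref{lem:comp} gives $\Phi\le\phi$ beyond $r_0$, which contradicts $\Phi>0$.

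By \eqref{eq:ivp}, $\Phi''$ is locally Lipschitz, and $(e^{kr}\Phi'')'=e^{kr}H'(r+\Phi)(1+\Phi')>0$ almost everywhere. So $\Phi''$ changes sign at most once, from negative to positive. Now $\Phi'$ starts at zero, is negative at the zeros of $D[\Phi]$, and is eventually positive. Hence there is $r^\dagger$ with $\Phi'<0$ on $(\rl,r^\dagger)$ and $\Phi'>0$ beyond. Since $D[\Phi](\rl)>0$, the zeros of $D[\Phi]$ form a compact subset of $(\rl,r^\dagger)$.

At any zero $b$ we also have $D[\Phi]'(b)=0$, that is, $b\Phi''(b)=-(1+\beta)\Phi'(b)$. Therefore $\Psi_b(r)=\Phi(b)(r/b)^{-\beta}$ agrees with $\Phi$ to second order at $b$, and
\begin{equation}\label{eq:fit}
\Phi''(b)>0,\qquad G[\Psi_b](b)=0 .
\end{equation}
In particular, $\widehat V$ is $C^2$ and satisfies the hypotheses of Lemma~\ref{lem:ver}.

\textit{Step 3: part (i).} Let $r\le\rb$. Let $\widetilde R_u=r+ku/2+\widetilde B_u+\ell^-_u-\ell^+_u$ be Brownian motion with drift $k/2$, reflected at $\rl$ and $\rb$. The function $s^*$ is nondecreasing and bounded away from zero. Hence the clock
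\begin{equation}\label{eq:clock}
C_u=\int_0^u\frac{du'}{\kappa^2\sigma^2s^*(\widetilde R_{u'})^2}+\frac{\ell^+_u}{\kappa\rb}
\end{equation}
is continuous, strictly increasing and unbounded. Let $\tau$ be its inverse, and put $R_t=\widetilde R_{\tau_t}$, $L_t=\ell^-_{\tau_t}$ and $\chi_t=\one_{R_t<\rb}$. The process $\widetilde R$ spends no time at $\rb$, and $\ell^+$ grows only there. Thus
\[
d\tau_t=\chi_t\,\kappa^2\sigma^2s^*(R_t)^2\,dt,\qquad d\ell^+_{\tau_t}=(1-\chi_t)\,\kappa\rb\,dt .
\]
The martingale $\widetilde B_{\tau_t}$ has quadratic variation $\tau_t$, so it equals $\int_0^t\chi\kappa\sigma s^*(R)\,dB$ for a Brownian motion $B$ on an extension of the space. This gives \eqref{eq:state}. From $r>\rb$, first follow $R_t=re^{-\kappa t}$ down to $\rb$. Along this policy, Lemma~\ref{lem:ver} with $\phi=\widehat V$ has $\Lambda=0$, so $J=\widehat V(r)$.

\textit{Step 4: part (ii).} Apply Lemma~\ref{lem:ver} to $\phi(r)=\Phi(\min(r,r^\dagger))$. Up to $r^\dagger$ we have $D[\phi]\ge0$ and $G[\phi]=0$. Beyond it, $D[\phi]>0$ and $G[\phi]>\Phi''(r^\dagger)\ge0$. So $\Lambda\ge0$ for every policy, and $V\le\phi$. With (i), this gives $V=\Phi$ on $[\rl,\rb]$.

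An optimal policy from $r\le\rb$ must have $\Lambda=0$ almost everywhere. It therefore keeps $R\le r^\dagger$, is idle only at zeros of $D[\Phi]$, and hires with shares of at least $s_0=S(v^*/2)>0$. If it were almost never idle, It\^o's formula would give $\E R_t^2\ge\kappa^2\sigma^2s_0^2\,t$, contradicting $R\le r^\dagger$.

\textit{Step 5: part (iii).} If \eqref{eq:criterion} holds, then Lemma~\ref{lem:ver} with $\phi=\widehat V$ has $\Lambda\ge0$ for every policy. So $V=\widehat V$, and by (i) this implies the threshold property.

Suppose that the threshold property holds with some $b$. By (ii), $b\le\rb$. From $r>\rb$ some optimal policy is then idle until $R$ reaches $\rb$. Hence $V(r)\le(r/\rb)^{-\beta}V(\rb)=\Psi(r)$, and $V=\widehat V$.

Finally, suppose that $G[\Psi](r_0)<0$ for some $r_0>\rb$. From $r_0$, hire with zero slack and share $S(r_0+\Psi(r_0))$ until $R$ leaves a small interval around $r_0$, and then follow \eqref{eq:policy}. With $\phi=\widehat V$, we have $\Lambda<0$ before the exit and $\Lambda=0$ afterwards. Thus $V(r_0)>\widehat V(r_0)$.
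\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $b$ be any zero of $D[\Phi]$, and write $G=G[\Psi_b]$. It suffices to prove that
\begin{equation}\label{eq:strict}
G>0\quad\text{on }(b,\infty).
\end{equation}
Indeed, Lemma~\ref{lem:comp} then gives $\Phi>\Psi_b$ and $\Phi'>\Psi_b'$ beyond $b$. So $D[\Phi]>0$ there, $b=\rb$, and \eqref{eq:criterion} holds. The description of optimal policies follows from $\Lambda=0$ in Lemma~\ref{lem:ver} with $\phi=\widehat V$. At the point $\rb$ itself, the occupation time formula gives $\int\one_{R_t=\rb}\,\chi_ts_t^2\,dt=0$, while optimal shares are positive. So $\chi=0$ almost everywhere on $\{R=\rb\}$.

To prove \eqref{eq:strict}, put $y=r+\Phi$ on $[\rl,b]$ and $y=r+\Psi_b$ on $[b,\infty)$. By \eqref{eq:slope} and the convexity of $\Psi_b$, we have $y'>0$. If $\gamma=0$, then $G=H(y)-\Psi_b''$ is strictly increasing, and \eqref{eq:strict} follows from \eqref{eq:fit}. From now on let $\gamma>0$, and let the surplus have nonincreasing elasticity.

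\textit{Step 1: the elasticity of $H$.} Define $n(y)=1+yH'(y)/|H(y)|$ for $0<y<\gb$, and $n(y)=\infty$ for $y\ge\gb$. On the convex set where $g(e^t)>e^u$, the function
\[
\log\frac{g(e^t)-e^u}{e^{2t}}=\log g(e^t)+\log\left(1-e^{u-\log g(e^t)}\right)-2t
\]
is jointly concave in $(t,u)$, because $\log(1-e^x)$ is concave and decreasing for $x<0$. Maximizing over $t$ shows that $\log|H(e^u)|$ is concave for $e^u<\gb$. Hence $n$ is nondecreasing. For $y_1\le y_2<\gb$ it follows that $|H(y_1)|\le|H(y_2)|(y_2/y_1)^{n(y_2)-1}$. Since $H'=(n-1)|H|/y$, we obtain
\begin{equation}\label{eq:Hprime}
H'(y_1)\le H'(y_2)\,(y_2/y_1)^{n(y_2)} .
\end{equation}

\textit{Step 2: high reference values.} For $r\ge b$, let $w=\Psi_b/r$ and $\eta=ry'/y=(1-\beta w)/(1+w)$. Then $\eta$ is increasing, with values in $(0,1)$. Direct computation gives $G=H(y)+\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=k\beta-k\Psi_b'-\Psi_b''=\frac{\beta y}{r}\left(k-\frac{1-\eta}{r}\right),\qquad
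\Gamma'=-\Psi_b''\left(k-\frac{\beta+2}{r}\right).
\end{equation}
The product $\eta\,n(y)$ is nondecreasing in $r$ and eventually infinite. Let $r_2=\inf\{r\ge b:\eta\,n(y)\ge1\}$. Almost everywhere, the derivative of $rH(y)/y$ is $(1-\eta)H(y)/y+\eta H'(y)$. This is positive where $H(y)\ge0$, and it equals $(\eta\,n(y)-1)|H(y)|/y$ where $H(y)<0$. Also $r\Gamma/y$ is strictly increasing, by \eqref{eq:Gamma}. So $rG/y$ is strictly increasing on $[r_2,\infty)$.

If $r_2=b$, this proves \eqref{eq:strict}. Otherwise it remains to show that $G'>0$ almost everywhere on $(b,r_2)$. In that case $\eta\,n(y)<1$ on $[b,r_2)$. Write $\tau=r/b$, $K=kb$ and $M=H'(y(b))\,y'(b)>0$.

\textit{Step 3: a bound on the curvature at $b$.} We have $y'(\rl)=1>y'(b)$ and $y''(b)>0$. So there is $r_1\in(\rl,b)$ with $y'(r_1)=y'(b)$ and $y'\le y'(b)$ on $[r_1,b]$. On that interval
\[
y(b)\ge y(r)\ge y(b)\bigl(1-\eta(b)(1-\tau)\bigr)\ge y(b)\,\tau^{\eta(b)} .
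\]
By \eqref{eq:Hprime} and $\eta(b)\,n(y(b))<1$, it follows that $y'''+ky''=H'(y)y'\le M/\tau$ almost everywhere on $[r_1,b]$. Multiply this by
\[
\omega(r)=\frac{e^{kr}-e^{kr_1}}{e^{kb}-e^{kr_1}},\qquad\text{which satisfies}\qquad 0\le\omega(r)\le\frac{e^{K\tau}-1}{e^K-1},
\]
and integrate over $[r_1,b]$. After integration by parts, the left side is $y''(b)+\int_{r_1}^b(k\omega-\omega')y''\,dr$. This integral vanishes, because $k\omega-\omega'$ is constant and $y'(r_1)=y'(b)$. Therefore
\begin{equation}\label{eq:curv}
y''(b)\le MbI,\qquad I=\int_0^1\frac{e^{K\tau}-1}{\tau(e^K-1)}\,d\tau=\frac1{e^K-1}\sum_{j\ge1}\frac{K^j}{j\,j!}.
\end{equation}
Multiply the last series by $K/2$ or by $K-2$. For $j\ge2$, the coefficient of $K^j/j!$ becomes $j/(2j-2)$ or $j/(j-1)-2/j$, and both are at most $1$. For $j=1$ it becomes $0$ or $-2$. Hence
\begin{equation}\label{eq:I}
I\max(K/2,\,K-2)<1 .
\end{equation}

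\textit{Step 4: the interval $(b,r_2)$.} Here $y(r)\le y(b)\tau^{\eta(r)}$, since $\eta$ is increasing. By \eqref{eq:Hprime} and $\eta\,n(y)<1$, we get $H'(y(r))\ge H'(y(b))/\tau$. Moreover $y'(r)\ge y'(b)$ and $0<\Psi_b''(r)\le y''(b)\tau^{-2}$. From \eqref{eq:Gamma} and \eqref{eq:curv},
\[
G'\ge\frac M\tau\left(1-\frac I\tau\left(K-\frac2\tau\right)^+\right).
\]
For $\tau\ge1$, the quantity $\tau^{-1}(K-2/\tau)$ is at most $K-2$ if $K\ge4$, and at most $K^2/8\le K/2$ if $K\le4$. So $G'>0$ by \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Fix $s_2\in(0,\min(1,\sm))$, and fix $g_1$ so large that
\begin{equation}\label{eq:g1}
\frac{\beta g_1}{2(1+\beta)}\ge\max\left(\rl+1,\ \frac{2(\beta+2)}{k}\right).
\end{equation}
For $0<s_1<s_2$ and $g_2\ge g_1$, put $a_1=g_1/(1-s_1)$ and $a_2=a_1+(g_2-g_1)/(1-s_2)$. Let $A=[0,a_2]$, and let $c$ have slope $s_1$ on $[0,a_1]$ and slope $s_2$ on $[a_1,a_2]$. Then $g$ equals $0$ on $[0,s_1)$, $g_1$ on $[s_1,s_2)$ and $g_2$ on $[s_2,\sm]$. For small $s_1$ we have $h^*>\rl$. Write $m_i=2\rho/(\kappa\sigma s_i)^2$, so that $m_1>m_2$.

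\textit{Step 1: the baseline $g_2=g_1$.} Here $g$ is a single step, so Proposition~\ref{prop:threshold} applies. Denote the function \eqref{eq:H} by $H_1$. It equals $m_1(y-g_1)$ for $y\le g_1$. Let $v^*,\rb,\Psi,y,\Gamma$ refer to the baseline, with $b=\rb$, and put $\yb=y(\rb)$.

Since $y'(\rb)>0$, we have $\beta\yb/\rb<1+\beta$. By \eqref{eq:fit} and \eqref{eq:Gamma}, $-H_1(\yb)=\Gamma(\rb)<k(1+\beta)$. So $\yb\ge g_1/2$ for small $s_1$, and then $\rb$ exceeds the left side of \eqref{eq:g1}. This gives $\Gamma>0$ on $[\rb,\infty)$, and hence $\rb<\yb<g_1$. Consequently $Y=y'$ solves $Y''+kY'=m_1Y$ on $[\rl,\rb]$.

We claim that, for all small $s_1$,
\begin{equation}\label{eq:steep}
kY'(\rb)>2m_2Y(\rb).
\end{equation}
Suppose that this fails along a sequence $s_1\to0$. Since $Y'(\rb)=(1+\beta)(1-Y(\rb))/\rb$ and $\rb<g_1$, the values $Y(\rb)$ stay bounded away from zero, and $0<Y'(\rb)/Y(\rb)\le2m_2/k$. Write $Y=A_+e^{\mu_+(r-\rb)}+A_-e^{\mu_-(r-\rb)}$, where $\mu_\pm\sim\pm\sqrt{m_1}$ are the roots of $\mu^2+k\mu=m_1$. Then $A_\pm/Y(\rb)\to1/2$. As $\rb-\rl\ge1$, we get $1=Y(\rl)\ge A_-e^{|\mu_-|}\to\infty$, a contradiction. Fix $s_1$ small enough for all the above.

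Let $N=y+\Gamma/m_2$ on $[\rb,\infty)$. By \eqref{eq:Gamma}, \eqref{eq:g1} and \eqref{eq:steep},
\[
m_2N'(\rb)\le m_2Y(\rb)-\tfrac12kY'(\rb)<0 .
\]
Since $N\to\infty$, it has a minimum $g_2^*=N(r_0)<N(\rb)$ at some $r_0>\rb$. The inequalities $H_1(y)+\Gamma\ge0$ and $\Gamma>0$ give $N\ge y+\Gamma/m_1\ge g_1$. So $g_2^*\ge g_1$.

\textit{Step 2: adding the second task.} For general $g_2$ we have $H=\min(H_1,H_2)$, where $H_2$ is \eqref{eq:H} restricted to $s\in[s_2,\sm]$. The function $H_2$ equals $m_2(y-g_2)$ for $y\le g_2$ and is positive for $y>g_2$. Since $\Gamma>0$,
\begin{equation}\label{eq:sign}
H_2(y(r))+\Gamma(r)\ \text{ has the sign of }\ N(r)-g_2\qquad(r\ge\rb).
\end{equation}
Restrict $g_2$ to $[g_2^*,g_2^*+\varepsilon]$, where $\varepsilon>0$ and $g_2^*+\varepsilon<N(\rb)$. Then $H_2(\yb)>-\Gamma(\rb)=H_1(\yb)$, and $H_2-H_1$ is decreasing on $(0,g_1]$. So $H=H_1$ on an interval $(0,\yb+\varepsilon']$ that does not depend on $g_2$. The solution of \eqref{eq:ivp} with the baseline initial value $v^*$ is therefore unchanged up to a fixed point beyond $\rb$.

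At $g_2=g_2^*$, \eqref{eq:sign} and \eqref{eq:strict} show that $G[\Psi]$, computed with the new $H$, is nonnegative on $[\rb,\infty)$ and positive just to the right of $\rb$. By Lemma~\ref{lem:comp}, the solution is global and has $D>0$ on $(\rb,\infty)$. By the stability property, the same is true for $g_2$ slightly above $g_2^*$. For such $g_2$, the objects $v^*$, $\rb$ and $\Psi$ of Proposition~\ref{prop:general} are those of the baseline, and $\rb$ is the only zero of $D[\Phi]$. But $G[\Psi](r_0)<0$ by \eqref{eq:sign}. The claims follow from Proposition~\ref{prop:general} and the policy at the end of its proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
We use the standard facts that $\widetilde R$ is ergodic, with stationary density $\varphi(r)\propto e^{kr}$ on $[\rl,\rb]$, and that $\ell^+_u/u\to\varphi(\rb)/2$ almost surely \citep[Chapter~5]{Har}. For a bounded Borel function $F$, \eqref{eq:clock} then gives
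\[
\frac1u\int_0^{C_u}F(R_t)\,dt\ \longrightarrow\ \int_{\rl}^{\rb}\frac{F(r)\varphi(r)}{\kappa^2\sigma^2s^*(r)^2}\,dr+\frac{F(\rb)\varphi(\rb)}{2\kappa\rb}.
\]
Dividing by the same limit for $F=1$ yields $\pi$. An initial descent to $\rb$ does not affect time averages. Once $R\le\rb$, the identity $\Lambda=0$ gives $dV(R_t)=\rho(V(R_t)-p_t)\,dt$ plus a stochastic integral with bounded integrand. Averaging over time gives $\hat p=\int V\,d\pi$. The bounds hold because $V$ is decreasing on $[\rl,\rb]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hump}]
\textit{Step 1: scaling.} Put $q=2-\sm\ge1$, $\delta=\theta\kappa/\rho$ and $T=\theta+\delta$. We use the variables $x=r/\gb$, $y=(r+V)/\gb$ and $\varsigma=s^*/\sm$, and primes now denote derivatives in $x$. Let $\xb=\rb/\gb$, $\yb=y(\xb)$, $v=y(0)$ and $\vb=\yb-\xb$. The scaled surplus is
\[
\tilde g(\varsigma)=(2\varsigma-\sm\varsigma^2)/q\le2\varsigma-\varsigma^2\qquad(0\le\varsigma\le1).
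\]
We have $\varsigma=\min(1,qy)$. With $\xi=1/\varsigma-1$, equation \eqref{eq:ivp} becomes
\[
\delta^2y''=\widetilde H(y),\qquad y'(0)=1,\qquad
\widetilde H(y)=\begin{cases}-(\xi+1-\sm)/q,& qy\le1,\\ y-1,& qy\ge1.\end{cases}
\]
Here $\widetilde H'\ge1$, and $0<y'\le1$ on $[0,\xb]$. By Step 2 of the proof of Proposition~\ref{prop:general}, $y''$ changes sign at a single $x_1\in(0,\xb)$, where $y(x_1)=1$. On $[x_1,\xb]$ we have $y-1=\delta y'(x_1)\sinh((x-x_1)/\delta)$.

Let $t=\tanh((\xb-x_1)/\delta)$ and $P=1-y'(\xb)$. Both lie in $(0,1)$. The conditions $D=D'=0$ at the threshold and the formula for $y$ give
\begin{equation}\label{eq:bc}
\vb=\frac{\delta\xb P}{\theta},\qquad \yb-1=\frac{\delta TP}{\xb}=\delta t(1-P).
\end{equation}
Solving for $P$, and using $1-\xb=\vb-(\yb-1)$, we find
\begin{equation}\label{eq:xbar}
P=\frac{t\xb}{t\xb+T},\qquad 1-\xb=\frac{\delta t\,(\xb^2-\theta T)}{\theta\,(t\xb+T)} .
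\end{equation}
Let $\mathcal E=\int_v^1|\widetilde H(y)|\,dy$. Multiplying the differential equation by $y'$ and integrating up to $x_1$ and up to $\xb$ gives
\begin{equation}\label{eq:energy}
\mathcal E=\frac{\delta^2}2\left(1-y'(x_1)^2\right)=\frac{(\yb-1)^2}2+\frac\delta T\,\xb\,(\yb-1)\left(1-\frac P2\right).
\end{equation}

By Proposition~\ref{prop:stationary}, $\pi$ has density $\varsigma^{-2}/Z$ and an atom of mass $\theta\delta/(\xb Z)$, where $Z=\int_0^{\xb}\varsigma^{-2}dx+\theta\delta/\xb$. Scaled flow profit is $\tilde g(\varsigma)-x$ below $\xb$ and zero at $\xb$. Hence
\begin{align}
Z\left(\frac{2\hat p}{\gb}-1\right)&=\xb(1-\xb)-\frac{\theta\delta}{\xb}+Q,\label{eq:main}\\
Q&=\int_0^{x_1}\left(\frac{2\tilde g(\varsigma)-1-2x}{\varsigma^2}-(1-2x)\right)dx .\nonumber
\end{align}
The integrand of $Q$ vanishes where $\varsigma=1$. Put $\zeta=\min(\xi,1)$. Where $qy<1$, the quantity $-\widetilde H(y)$ is a convex combination of $\xi$ and $1$. So $\zeta\le-\widetilde H(y)$ on all of $[0,x_1]$, and
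\begin{equation}\label{eq:zeta}
\int_0^{x_1}\zeta\,dx\le\delta^2(1-y'(x_1))\le\delta^2 .
\end{equation}

\textit{Step 2: part (i).} Let $\delta\to0$. By \eqref{eq:bc}, $\xb<\yb\le1+\delta$ and $1<\yb\le\xb(1+\delta/\theta)$, so $\xb=1+O(\delta)$. From $\delta^2y'''\ge y'$ and $y''(x_1)=0$ we get $y'(x)\ge y'(x_1)\cosh((x-x_1)/\delta)$ on $[0,\xb]$. Thus $y'(x_1)\le1/\cosh(\xb/(2\delta))$. Since $\sqrt{1-t^2}=y'(x_1)/(1-P)$ and $1-P\ge\theta/(\xb+\theta)$, the difference $1-t$ is exponentially small. Now \eqref{eq:xbar} gives
\[
1-\xb=\delta(1-\theta)/\theta+O(\delta^2).
\]
Next, $(1-v)^2/2\le\mathcal E\le\delta^2/2$, so $\varsigma\ge1-\delta$. For small $\delta$ we therefore have $\zeta=\xi$, and both $\varsigma^{-2}-1$ and the integrand of $Q$ are $O(\xi)$ uniformly. By \eqref{eq:zeta}, $Q=O(\delta^2)$ and $Z=1+O(\delta)$. Substituting in \eqref{eq:main}, with $\delta/\theta=\kappa/\rho$, proves (i).

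\textit{Step 3: part (ii).} Let $\delta\to\infty$. The formula for $\widetilde H$ gives $\mathcal E=q^{-2}\log(1/v)+O(1)$. From \eqref{eq:bc} and \eqref{eq:energy},
\[
\vb=\frac{\xb^2(\yb-1)}{\theta T},\qquad 0\le1-y'\le\frac{2\mathcal E}{\delta^2},\qquad 0\le v-\vb\le\frac{2\xb\,\mathcal E}{\delta^2}.
\]
If $\mathcal E$ were bounded along a sequence, then $\yb$ and $\xb$ would be bounded by \eqref{eq:energy}. This would force $v\to0$, and so $\mathcal E\to\infty$, a contradiction. Thus $\mathcal E\to\infty$ and $\vb\le v\to0$, and \eqref{eq:energy} gives $\xb\to\infty$. Then $v\ge\vb\ge1/\delta$ eventually, so $\mathcal E=O(\log\delta)$. It follows that $y'\to1$ uniformly and $P\to0$. We conclude, in turn, that
\[
\mathcal E\sim\tfrac32\xb^2,\qquad v\sim\vb\sim\frac{\xb^3}{\theta\delta},\qquad \log\frac1v\sim\log\kappa,\qquad q^2\xb^2\sim\tfrac23\log\kappa .
\]
By Proposition~\ref{prop:stationary}, $\vb\le\hat p/\gb\le v$. Inserting $\gb=\sm q/(2\alpha)$ and $\theta\delta=2\alpha^2\sigma^2\kappa/q^2$ gives the formula for $\hat p$.

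Changing variables from $x$ to $y$ shows that $\int_0^{\xb}\varsigma^{-2}dx\sim1/(q^2v)$ and $\int_0^{\xb}\varsigma^{-1}dx\sim q^{-1}\log(1/v)$. Hence $Z\sim\theta\delta/\xb\sim\xb^2/v$ and $1-\nu\sim1/(q^2\xb^2)$. Expected output during employment is $s^*/\alpha=2\gb\varsigma/q$. So $Z\hat a/\gb\sim2\mathcal E\sim3\xb^2$, while $Z\hat p/\gb\sim\xb^2$. Therefore $\lambda\to1/3$.

\textit{Step 4: part (iii) for $\theta<\theta_*$.} We first check that $\hat p$ is continuous in $\kappa$. An initial value above $v^*$ has $D>0$, so by the stability property it stays in $\mathcal V$ after a small change of $\kappa$. An initial value slightly below $v^*$ has $D(\rb)<0$, by Lemma~\ref{lem:comp}, and so stays outside $\mathcal V$. Thus $v^*$ is continuous in $\kappa$. By stability again, so is the unique zero $\rb$, and hence so is $\hat p$. For $\theta<\theta_*$ we have $1-\theta-\theta^2>0$. By (i) and (ii), $\hat p$ takes values above its limits at both ends of $(0,\infty)$. It therefore attains its supremum.

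\textit{Step 5: part (iii) for $\theta\ge\theta_*$.} By (i), it suffices to show that the right side of \eqref{eq:main} is negative for every $\delta>0$. Using $\tilde g\le2\varsigma-\varsigma^2$ and $1/\varsigma=1+\xi$, we see that the integrand of $Q$ is at most $(2-4x)\xi-\xi^2$. This expression decreases in $\xi$ for $\xi\ge1$, so we may replace $\xi$ by $\zeta$. With $d=\min(\delta,1/2)$,
\[
(2-4x)\zeta-\zeta^2\le(2-4d)\zeta+4\left((d-x)^+\right)^2 .
\]
By \eqref{eq:zeta}, $Q\le(2-4d)\delta^2+\frac43d^3=2d^2-\frac83d^3$. It remains to prove that
\begin{equation}\label{eq:goal}
\Xi:=\frac{\theta_*\delta}{\xb}-\xb(1-\xb)>2d^2-\tfrac83d^3 .
\end{equation}

If $\xb\ge1$, then $\Xi\ge\theta_*d/\xb+\xb-1\ge\theta_*d>\frac38d\ge2d^2-\frac83d^3$.

Suppose that $\varepsilon=1-\xb>0$. The expression for $1-\xb$ in \eqref{eq:xbar} is then positive. It can only increase if we replace $t$ by $1$ and then $\theta$ by $\theta_*$, also inside $T$. Using $\theta_*^2+\theta_*=1$, the resulting inequality rearranges to
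\[
\varepsilon(1-\theta_*\varepsilon)+\delta\varepsilon(2+\theta_*-\varepsilon)\le\theta_*\delta(1-\delta).
\]
Hence $\delta<1$, and $\mu=\varepsilon(1-\varepsilon)$ satisfies $\mu\,(1+(2+\theta_*)\delta)\le\theta_*\delta(1-\delta)$. Since $1/\xb\ge1+\mu$ and $2+\theta_*<8/3$,
\[
\Xi\ge\theta_*\delta-\mu(1-\theta_*\delta)\ge\frac{\theta_*(3+2\theta_*-\theta_*\delta)\,\delta^2}{1+\frac83\delta}.
\]
For $\delta\le1/2$, the factor $\theta_*(3+2\theta_*-\theta_*\delta)$ exceeds $9/4$, and $9/4\ge(2-\frac83\delta)(1+\frac83\delta)$. This gives \eqref{eq:goal}. For $1/2<\delta<1$, the factor exceeds $2$, so $\Xi>3/14$, while the right side of \eqref{eq:goal} equals $1/6$. This completes the proof.
\end{proof}

\end{document}
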